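# The Logic of Trading Actors for Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A coalition that lacks the data needed for a strategy can sometimes succeed by letting different members act on different guesses. This paper studies such trades in Jiang and Naumov's logic of doxastic strategies, assuming that finitely many of the data variables have prescribed finite ranges.

The main results are a sound and strongly complete logical system, in a language with names for the values, and the exact number of coalitions that an axiom must be allowed to mention. Suppose that the variables with prescribed ranges are $m\ge 1$ bits, that there are at least $3^m-1$ actors, and that the rules are Modus Ponens and Necessitation. Then schemas with $3^m$ coalitions suffice for completeness, and schemas with fewer do not.

## 1 Introduction

For many years, two lineages of influenza B circulated side by side, while the seasonal vaccine contained only one. The lineage had to be chosen months ahead. In the United States, the choice was right in five of the ten seasons between 2001 and 2011 (Ambrose and Levin 2012). The eventual remedy needed no better forecast: manufacturers began to put both lineages into the vaccine.

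To simplify, suppose that each of two production lines, $a$ and $b$, can grow one lineage. Let variable $x$ be the lineage that will dominate, let $t$ be the result of a potency test, and let $p$ say that the vaccine works. Following Jiang and Naumov (2024), we write $[C]^T_X\varphi$ if the values of dataset $X$ point to a joint action of coalition $C$ that achieves $\varphi$, provided that dataset $T$ is trustworthy. They call such strategies *doxastic*. We write $\mathsf K_\varnothing\varphi$ if $\varphi$ holds in all states. The manufacturers' reasoning is then

$$\mathsf K_\varnothing[a]^t_x\,p\;\wedge\;\mathsf K_\varnothing[b]^t_x\,p\;\to\;[a,b]^t_\varnothing\,p. \tag{1}$$

Each line needs $x$ if it works alone. Together they need no data, because one can act as if $x=0$ and the other as if $x=1$.

Formula (1) is not a theorem of Jiang and Naumov's system, since it depends on $x$ having only two values. Their completeness proof defeats this kind of guessing by creating more "clones" of a state than there are actors. Real data, however, is often stored in registers of a known size. This leads to our question: *when the ranges of variables are bounded, what are all the laws by which actors can be traded for data?*

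One might expect to obtain them by applying (1) to one bit at a time. But consider five actors who need, respectively, the bits $xy$, $yz$, $xz$, $xyz$, and $xyz$. They can do without data by guessing

$$01{*},\qquad {*}01,\qquad 1{*}0,\qquad 000,\qquad 111.$$

These patterns form a well-known partition of the cube (see Filmus et al. 2023). No bit is guessed by all five actors, so this division of labour does not start with a case split on a bit.

We give three answers, each for a finite set of bounded variables.

- One new strategic axiom, *Exchange*, together with elementary axioms for values, gives a strongly complete system (Theorem 2). Any number of unbounded variables and actors may be present. Jiang and Naumov's completeness theorem is the case in which no variable is bounded.
- The size of Exchange is optimal (Theorem 3). For $m\ge1$ variables with $r_1,\dots,r_m\ge 2$ values, it mentions up to $N=\prod_i(r_i+1)$ coalitions. If there are at least $N-1$ actors, it cannot be derived by Modus Ponens and Necessitation from *all* the valid schemas with fewer coalitions. Without bounds on ranges, three coalitions suffice.
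- A law of the shape (1) is valid exactly when the actors' guesses can be chosen to cover all values (Theorem 4). In these laws, extra actors never make up for missing trust.

The modality above descends from coalition logic (Pauly 2002), logics of know-how (Naumov and Tao 2018), data-informed strategies (Jiang and Naumov 2022a), and trust-based beliefs (Jiang and Naumov 2022b). Knowledge informed by Boolean variables is studied by Grossi, Lorini, and Schwarzentruber (2015), and by arbitrary variables by Baltag and van Benthem (2021). Baltag and Smets (2026) axiomatise the ability to narrow a variable down to finitely many values. They observe that an intruder could then try every value, but their language has no strategy modality. Wang (2026) adds typed values to ordinary coalition logic and finds that its modal principles stay the same. The laws studied here arise when bounded ranges, imperfect information, and coalitions are present together.

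Sections 2–4 present the games, the language, and the axioms. Section 5 proves completeness, and Section 6 proves optimality. Section 7 characterises the laws of shape (1). Section 8 shows how to dispense with names for values. Soundness and one auxiliary derivation are in the appendix.

## 2 Games

Fix an infinite set of atomic propositions, a set $\mathcal A$ of actors, and a set $V$ of data variables. Subsets of $\mathcal A$ are *coalitions*, and subsets of $V$ are *datasets*. Fix also a finite set $R\subseteq V$ of *bounded* variables and an integer $r(x)\ge2$ for each $x\in R$. Let $U=V\setminus R$.

An *assignment* is a function $\alpha$ with $\operatorname{dom}\alpha\subseteq R$ and $\alpha(x)\in\{0,\dots,r(x)-1\}$. It is *total* if its domain is $R$, and it is a *guess* if its domain is nonempty. Let $\Omega$ be the set of total assignments and $E$ the set of guesses. We write $\alpha\subseteq\beta$ if $\beta$ extends $\alpha$. The *cell* of $\alpha$ is $\langle\alpha\rangle=\{\beta\in\Omega\mid\alpha\subseteq\beta\}$. The number of assignments is

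$$N=\prod_{x\in R}(r(x)+1),$$

so $|E|=N-1$.

**Definition 1.** A *game* is a tuple $(W,\{\sim_x\}_{x\in V},\{\mathcal T_w\}_{w\in W},\Delta,M,\pi,\mathit{val})$, where

1. $W$ is a set of states, and each $\sim_x$ is an equivalence relation on $W$;
2. $\mathcal T_w\subseteq V$ is the set of variables trustworthy in state $w$;
3. $\Delta$ is a nonempty set of actions, and $M\subseteq W\times\Delta^{\mathcal A}\times W$ is a mechanism;
4. $\pi(p)\subseteq W$ for each atomic proposition $p$;
5. $\mathit{val}_w\in\Omega$ for each state $w$, and for $x\in R$ we have $w\sim_xu$ iff $\mathit{val}_w(x)=\mathit{val}_u(x)$.

Items 1–4 are Jiang and Naumov's definition. In particular, the mechanism may be nondeterministic and may terminate the game. One of their games can be equipped with item 5 exactly when $\sim_x$ has at most $r(x)$ classes for each $x\in R$.

## 3 Syntax and Semantics

The language $\Phi$ is given by

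$$\varphi::=p\mid (x=j)\mid\neg\varphi\mid(\varphi\to\varphi)\mid\mathsf B^T_X\varphi\mid[C]^T_X\varphi,$$

where $x\in R$, $0\le j<r(x)$, $T,X\subseteq V$, and $C\subseteq\mathcal A$. We call $x=j$ a *value atom*. Formulae without value atoms are *plain*; they make up Jiang and Naumov's language.

We write $\mathsf K_X$ for $\mathsf B^\varnothing_X$. Inside a formula, an assignment $\alpha$ stands for the conjunction of the atoms $x=\alpha(x)$. The empty conjunction is $\top$. The notation $w\sim_Xu$ means that $w\sim_xu$ for all $x\in X$, and $f=_Cg$ means that functions $f$ and $g$ agree on $C$.

**Definition 2.** Satisfaction has the usual Boolean clauses and the following ones:

1. $w\Vdash p$ iff $w\in\pi(p)$, and $w\Vdash(x=j)$ iff $\mathit{val}_w(x)=j$;
2. $w\Vdash\mathsf B^T_X\varphi$ iff $u\Vdash\varphi$ whenever $w\sim_Xu$ and $T\subseteq\mathcal T_u$;
3. $w\Vdash[C]^T_X\varphi$ iff there is $s\in\Delta^C$ such that $v\Vdash\varphi$ whenever $w\sim_Xu$, $s=_C\delta$, $(u,\delta,v)\in M$, and $T\subseteq\mathcal T_u\cap\mathcal T_v$.

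A formula is *valid* if it holds in all states of all games. We use the abbreviation

$$[C\mid\alpha]^T_X\varphi\;:=\;\mathsf K_X\big(\alpha\to[C]^T_{X\cup\operatorname{dom}\alpha}\varphi\big).$$

It says that $X$ informs a doxastic strategy of $C$ that achieves $\varphi$ if $\alpha$ happens to be correct.

## 4 Axioms

We take all propositional tautologies and the nine axioms of Jiang and Naumov (2024):

1. Truth: $\mathsf K_X\varphi\to\varphi$.
2. Negative Introspection: $\neg\mathsf B^T_X\varphi\to\mathsf K_X\neg\mathsf B^T_X\varphi$.
3. Distributivity: $\mathsf B^T_X(\varphi\to\psi)\to(\mathsf B^T_X\varphi\to\mathsf B^T_X\psi)$.
4. Trust: $\mathsf B^T_X(\mathsf B^T_Y\varphi\to\varphi)$.
5. Monotonicity: $\mathsf B^T_X\varphi\to\mathsf B^{T'}_{X'}\varphi$ and $[C]^T_X\varphi\to[C']^{T'}_{X'}\varphi$, for $T\subseteq T'$, $X\subseteq X'$, $C\subseteq C'$.
6. Cooperation: $[C]^T_X(\varphi\to\psi)\to([D]^T_X\varphi\to[C\cup D]^T_X\psi)$, for disjoint $C,D$.
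7. Strategic Introspection: $[C]^T_X\varphi\leftrightarrow\mathsf B^T_X[C]^T_X\varphi$.
8. Belief in Unavoidability: $\mathsf B^T_X[\varnothing]^T_Y\varphi\to[\varnothing]^T_X\varphi$.
9. Public Belief: $\mathsf B^T_\varnothing\varphi\to[\varnothing]^T_\varnothing\varphi$.

We add three more:

10. Value: $\bigvee_{j<r(x)}(x=j)$; $\;\neg((x=j)\wedge(x=k))$ for $j\ne k$; and $(x=j)\to\mathsf K_{\{x\}}(x=j)$.
11. Conditioning: $\alpha\wedge\mathsf K_{X\cup\operatorname{dom}\alpha}\varphi\to\mathsf K_X(\alpha\to\varphi)$.
12. Exchange: for pairwise disjoint coalitions $\{C_\alpha\}_{\alpha\in E}$,

$$\bigwedge_{\alpha\in E}[C_\alpha\mid\alpha]^T_X\varphi_\alpha\;\to\;\Big[\bigcup_{\alpha\in E}C_\alpha\Big]^T_X\;\bigvee_{\beta\in\Omega}\;\bigwedge_{\alpha\in E,\ \alpha\subseteq\beta}\varphi_\alpha .$$

Conditioning adapts the reduction of knowledge to cases used by Grossi, Lorini, and Schwarzentruber (2015). Exchange lets one coalition act on each guess. Whatever the true values $\beta$ are, all coalitions that guessed correctly reach their goals. If $R$ is a single bit $x$, the axiom reads

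$$[C\mid x=0]^T_X\varphi\wedge[D\mid x=1]^T_X\psi\to[C\cup D]^T_X(\varphi\vee\psi).$$

The rules are Modus Ponens and Necessitation, which infers $\mathsf K_\varnothing\varphi$ from $\varphi$. We write $F\vdash\varphi$ if $\varphi$ follows from the set $F$ and the theorems by Modus Ponens alone. The deduction theorem and Lindenbaum's lemma hold as usual.

**Theorem 1 (soundness).** *If $\vdash\varphi$, then $\varphi$ is valid.*

The proof is in the appendix. Two lemmas about derivations will be needed.

**Lemma 1.**

*(a) If $\theta$ is $\mathsf B^T_X\varphi$ or $[C]^T_X\varphi$, then $\theta\vdash\mathsf K_X\theta$.*

*(b) Let $\Box$ be $\mathsf B^T_X$ or $[\varnothing]^T_X$, and let $n\ge0$. If $\varphi_1,\dots,\varphi_n\vdash\psi$, then $\Box\varphi_1,\dots,\Box\varphi_n\vdash\Box\psi$.*

*(c) If $\varphi,\psi\vdash\chi$ and $C\cap D=\varnothing$, then $[C]^T_X\varphi,[D]^T_X\psi\vdash[C\cup D]^T_X\chi$.*

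*Proof.* Jiang and Naumov (2024, Lemmas 1 and 2 and the appendix) derive (a) and (b) from axioms 1–9, and their derivations apply unchanged. For (c), part (b) gives $\vdash[\varnothing]^T_X(\varphi\to(\psi\to\chi))$. Now apply Cooperation twice. ∎

If $R=\varnothing$, then there are no Value axioms, and Lemma 1(b) derives Conditioning and Exchange. In that case our system coincides with theirs.

The next lemma, proved in the appendix, is the form in which Exchange will be used.

**Lemma 2.** *Let $D_1,\dots,D_n$ be pairwise disjoint coalitions and $\alpha_1,\dots,\alpha_n$ be arbitrary assignments, where $n\ge0$. For $\beta\in\Omega$, let $\chi_\beta$ be $\big(\bigwedge_{i:\,\alpha_i\subseteq\beta}\varphi_i\big)\to\psi$. Then*

$$\big\{[D_i\mid\alpha_i]^T_X\varphi_i\big\}_{i\le n},\ \big\{\mathsf B^T_X(\beta\to[\varnothing]^T_V\chi_\beta)\big\}_{\beta\in\Omega}\;\vdash\;[D_1\cup\dots\cup D_n]^T_X\psi .$$

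## 5 Strong Completeness

Jiang and Naumov unravel the maximal consistent sets into a tree. This gives every variable infinitely many values, so we need a different construction. We keep their condition on trustworthy datasets and their idea of signed votes.

### 5.1 Canonical Game

Let $\Phi_X$ consist of the value atoms of variables in $X$ and all formulae $\mathsf B^T_Y\varphi$ and $[C]^T_Y\varphi$ with $Y\subseteq X$. For maximal consistent sets $F$ and $G$, write $F\approx_XG$ if $F\cap\Phi_X=G\cap\Phi_X$. For a modality $\Box$, let $F/\Box=\{\varphi\mid\Box\varphi\in F\}$. By the Value axiom, $F$ contains exactly one total assignment, denoted by $\mathit{val}_F$.

Fix a maximal consistent set $F_0$.

**Definition 3.** A *type* is a pair $(F,T)$ of a maximal consistent set $F\approx_\varnothing F_0$ and a dataset $T$ such that $F$ contains all formulae $\mathsf B^T_Y\varphi\to\varphi$.

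**Lemma 3.** *Let $F$ and $G$ be maximal consistent sets.*

*(a) $F\approx_XG$ iff $F/\mathsf K_X\subseteq G$.*

*(b) If $F\approx_XG$, $Y\subseteq R$, and $\mathit{val}_F=_Y\mathit{val}_G$, then $F\approx_{X\cup Y}G$.*

*(c) If $F\approx_\varnothing F_0$ and $F/\mathsf B^T_X\subseteq G$, then $F\approx_XG$ and $(G,T)$ is a type.*

*Proof.* (a) If $F\approx_XG$ and $\mathsf K_X\varphi\in F$, then $\mathsf K_X\varphi\in G$, so $\varphi\in G$ by Truth.

Conversely, let $\theta\in\Phi_X$. Lemma 1(a), Value, and Monotonicity give $\theta\vdash\mathsf K_X\theta$. Hence $\mathsf K_X\neg\mathsf K_X\theta\vdash\mathsf K_X\neg\theta$ by Lemma 1(b). Also $\neg\theta\vdash\mathsf K_X\neg\mathsf K_X\theta$ by Truth and Negative Introspection. Thus, whichever of $\theta$ and $\neg\theta$ belongs to $F$ also belongs to $F/\mathsf K_X\subseteq G$.

(b) Let $\alpha$ be the common restriction of the two assignments to $Y$. If $\mathsf K_{X\cup Y}\varphi\in F$, then $\mathsf K_X(\alpha\to\varphi)\in F$ by Conditioning. So $\alpha\to\varphi\in G$, and hence $\varphi\in G$. Apply (a).

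(c) Monotonicity gives $F/\mathsf K_X\subseteq G$. So $F\approx_XG$, and in particular $G\approx_\varnothing F_0$. By Trust, $F/\mathsf B^T_X$ contains all formulae $\mathsf B^T_Y\varphi\to\varphi$. ∎

Bounded variables will take their values from $\mathit{val}_F$. The values of each set $Z$ of unbounded variables must jointly reveal $F\cap\Phi_Z$ and nothing more about $F$. We arrange this by additive secret sharing (Ito, Saito, and Nishizeki 1987; Benaloh and Leichter 1988). Let $\mathcal B$ be a set of greater cardinality than $\mathcal A$.

**Definition 4.** A *state* is a tuple $w=(F_w,\mathcal T_w,\rho_w,\nu_w)$ such that

1. $(F_w,\mathcal T_w)$ is a type;
2. $\rho_w$ specifies a *share* $\rho_w(Z,x)\subseteq\Phi$ whenever $x\in Z\subseteq U$;
3. for each nonempty $Z\subseteq U$, only finitely many shares $\rho_w(Z,x)$ are nonempty, and their symmetric difference is $F_w\cap\Phi_Z$;
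4. $\nu_w$ is a function from $U$ to $\mathcal B$.

Let $W$ be the set of states, $\mathit{val}_w=\mathit{val}_{F_w}$, and $\pi(p)=\{w\mid p\in F_w\}$. For $x\in R$, relation $\sim_x$ is determined by $\mathit{val}$. For $x\in U$, let $w\sim_xu$ if $\nu_w(x)=\nu_u(x)$ and $\rho_w(Z,x)=\rho_u(Z,x)$ for all $Z$ with $x\in Z\subseteq U$.

Every type extends to a state: for each nonempty $Z\subseteq U$, give $F\cap\Phi_Z$ to one member of $Z$ and the empty set to the others. By Truth, $(F_0,\varnothing)$ is a type, so $W\ne\varnothing$.

**Definition 5.** Let $\Delta=\Phi\times W$. A triple $(u,\delta,v)$ belongs to $M$ if $\varphi\in F_v$ for every formula $\sigma=[D]^Q_Y\varphi\in F_u$ such that

1. $Q\subseteq\mathcal T_u\cap\mathcal T_v$, and
2. there is a state $z\sim_Yu$ with $\delta(a)=(\sigma,z)$ for all $a\in D$.

### 5.2 Properties of the belief modality

**Lemma 4.**

*(a) If $w\sim_Xu$, then $F_w\approx_XF_u$.*

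*(b) Let $(G,T)$ be a type with $F_w\approx_XG$, and let $\nu:U\to\mathcal B$ agree with $\nu_w$ on $X\cap U$. Then there is a state $u=(G,T,\rho,\nu)$ with $w\sim_Xu$.*

*Proof.* (a) Let $Z=X\cap U$. If $Z$ is empty, then $F_w\approx_ZF_u$ by Definition 3. Otherwise, $w$ and $u$ have the same shares for $Z$, which again gives $F_w\approx_ZF_u$. Apply Lemma 3(b) with $Y=X\cap R$.

(b) Start with $\rho_w$. The shares for sets $Z\subseteq X$ are already correct for $G$, because $\Phi_Z\subseteq\Phi_X$. For every other $Z\subseteq U$, choose $x\in Z\setminus X$ and replace $\rho_w(Z,x)$ with

$$\rho_w(Z,x)\mathbin\triangle(F_w\cap\Phi_Z)\mathbin\triangle(G\cap\Phi_Z).$$

The result is a state $u$. No share of a variable in $X$ has changed. Also, $F_w$ and $G$ contain the same value atoms of variables in $X$. Hence $w\sim_Xu$. ∎

**Lemma 5.** *$\mathsf B^T_X\varphi\in F_w$ iff $\varphi\in F_u$ for all states $u$ such that $w\sim_Xu$ and $T\subseteq\mathcal T_u$.*

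*Proof.* Suppose that $\mathsf B^T_X\varphi\in F_w$, and let $u$ be such a state. Lemma 4(a) and Monotonicity give $\mathsf B^{\mathcal T_u}_X\varphi\in F_u$. So $\varphi\in F_u$ by Definition 3.

Suppose that $\mathsf B^T_X\varphi\notin F_w$. By Lemma 1(b), the set $(F_w/\mathsf B^T_X)\cup\{\neg\varphi\}$ is consistent. Extend it to a maximal consistent set $G$. Lemmas 3(c) and 4(b) provide a state $u\sim_Xw$ of type $(G,T)$, and $\varphi\notin F_u$. ∎

### 5.3 Properties of the doxastic strategy modality

**Lemma 6.** *If $[C]^T_X\psi\in F_w$, then there is $s\in\Delta^C$ such that $\psi\in F_v$ whenever $w\sim_Xu$, $s=_C\delta$, $(u,\delta,v)\in M$, and $T\subseteq\mathcal T_u\cap\mathcal T_v$.*

*Proof.* Let $s(a)=([C]^T_X\psi,w)$ for all $a\in C$. By Lemma 4(a), $[C]^T_X\psi\in F_u$. Apply Definition 5 with $z=w$. ∎

**Lemma 7.** *If $[C]^T_X\psi\notin F_w$ and $s\in\Delta^C$, then there is $(u,\delta,v)\in M$ such that $w\sim_Xu$, $s=_C\delta$, $\mathcal T_u=\mathcal T_v=T$, and $\psi\notin F_v$.*

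*Proof.* Suppose that $s$ gives all members of a nonempty coalition $D\subseteq C$ the same action $([D]^Q_Y\varphi,z)$. Let $\alpha$ be the restriction of $\mathit{val}_z$ to $Y\cap R$. We call $(D,\alpha,\varphi)$ a *pledge* if, in addition, $[D\mid\alpha]^T_X\varphi\in F_w$. A pledge is determined by the action of any one of its members. Therefore, distinct pledges have disjoint coalitions.

For $\beta\in\Omega$, define

$$\Psi_\beta=\{\varphi\mid(D,\alpha,\varphi)\text{ is a pledge and }\alpha\subseteq\beta\},$$

$$\Gamma_\beta=(F_w/\mathsf B^T_X)\cup\{\beta\}\cup\Big\{\neg[\varnothing]^T_V\big(\textstyle\bigwedge\Psi\to\psi\big)\;\Big|\;\Psi\subseteq\Psi_\beta\text{ is finite}\Big\}.$$

**Claim.** *Set $\Gamma_\beta$ is consistent for some $\beta\in\Omega$.*

*Proof of Claim.* Assume the opposite. Then, for each $\beta$, the set $(F_w/\mathsf B^T_X)\cup\{\beta\}$ proves a finite disjunction of formulae $[\varnothing]^T_V(\bigwedge\Psi\to\psi)$ with $\Psi\subseteq\Psi_\beta$. Because $\Omega$ is finite, finitely many distinct pledges $(D_i,\alpha_i,\varphi_i)$, $i\le n$, witness all the inclusions $\Psi\subseteq\Psi_\beta$ involved.

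Define $\chi_\beta$ from these pledges as in Lemma 2. By Lemma 1(b), every disjunct for $\beta$ implies $[\varnothing]^T_V\chi_\beta$. Hence $F_w/\mathsf B^T_X\vdash\beta\to[\varnothing]^T_V\chi_\beta$. By Lemma 1(b) again,

$$\mathsf B^T_X(\beta\to[\varnothing]^T_V\chi_\beta)\in F_w\qquad\text{for all }\beta\in\Omega.$$

Lemma 2 and Monotonicity now give $[C]^T_X\psi\in F_w$, a contradiction. ∎

Fix such a $\beta$, and extend $\Gamma_\beta$ to a maximal consistent set $G$. The set

$$(G/[\varnothing]^T_V)\cup\Psi_\beta\cup\{\neg\psi\}$$

is consistent. Otherwise, Lemma 1(b) would put $[\varnothing]^T_V(\bigwedge\Psi\to\psi)$ into $G$ for some finite $\Psi\subseteq\Psi_\beta$, contrary to $\Gamma_\beta\subseteq G$. Extend this set to a maximal consistent set $H$.

By Lemma 3(c), $(G,T)$ is a type and $F_w\approx_XG$. Public Belief and Monotonicity give $G/\mathsf B^T_\varnothing\subseteq H$. So $(H,T)$ is also a type. Let $v$ be any state of type $(H,T)$.

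Since $|\mathcal B|>|\mathcal A|$, we can choose $\nu:U\to\mathcal B$ that agrees with $\nu_w$ on $X\cap U$ and satisfies

$$\nu(x)\ne\nu_z(x)\quad\text{for all }x\in U\setminus X\text{ and all states }z\text{ named in actions of }s. \tag{2}$$

Lemma 4(b) gives a state $u=(G,T,\rho,\nu)$ with $w\sim_Xu$. Extend $s$ to $\delta$ by giving every actor outside $C$ the action $(p,w)$, where $p$ is an atomic proposition.

It remains to show that $(u,\delta,v)\in M$. Let $\sigma=[D]^Q_Y\varphi\in G$, where $Q\subseteq T$. Suppose that $z\sim_Yu$ and $\delta(a)=(\sigma,z)$ for all $a\in D$. We need $\varphi\in H$.

*Case I:* $D=\varnothing$. Then $[\varnothing]^T_V\varphi\in G$ by Monotonicity, so $\varphi\in H$.

*Case II:* $D\ne\varnothing$. Then $D\subseteq C$ by the choice of $\delta$. Statement (2) and $z\sim_Yu$ imply $Y\subseteq X\cup R$. Let $\alpha$ be the restriction of $\mathit{val}_z$ to $Y\cap R$. Then $Y\subseteq X\cup\operatorname{dom}\alpha$ and $\alpha\subseteq\mathit{val}_u=\beta$. By Monotonicity and Lemma 1(a),

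$$\alpha\wedge\mathsf K_{X\cup\operatorname{dom}\alpha}[D]^T_{X\cup\operatorname{dom}\alpha}\varphi\in G.$$

Conditioning gives $[D\mid\alpha]^T_X\varphi\in G$. This formula lies in $\Phi_X$, so it belongs to $F_w$. Thus $(D,\alpha,\varphi)$ is a pledge, and $\varphi\in\Psi_\beta\subseteq H$. ∎

### 5.4 Final Steps

**Lemma 8.** *In the canonical game, $w\Vdash\varphi$ iff $\varphi\in F_w$.*

*Proof.* Use induction on $\varphi$. Both kinds of atoms are covered by Definition 4, and the Boolean cases follow from maximal consistency. The case of $\mathsf B^T_X$ follows from Lemma 5 and the induction hypothesis. The case of $[C]^T_X$ follows in the same way from Lemmas 6 and 7. ∎

**Theorem 2 (strong completeness).** *If $F\subseteq\Phi$, $\varphi\in\Phi$, and $F\nvdash\varphi$, then some state of some game satisfies all formulae in $F$ and falsifies $\varphi$.*

*Proof.* Let $F_0$ be a maximal consistent extension of $F\cup\{\neg\varphi\}$. Apply Lemma 8 to a state of type $(F_0,\varnothing)$. ∎

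## 6 The Number of Coalitions

Exchange is a large axiom. We now show that it cannot be replaced by axioms with fewer coalitions.

The *width* of a formula is the number of distinct coalitions that occur in it. Let $L_k$ be the system whose axioms are all substitution instances of valid formulae of width at most $k$, and whose rules are Modus Ponens and Necessitation. Substitution replaces atomic propositions with arbitrary formulae. The length, the modal depth, and the datasets of the axioms are unrestricted.

**Theorem 3.** *Let $R\ne\varnothing$ and $|\mathcal A|\ge N-1$. Then $L_k$ proves all valid formulae iff $k\ge N$.*

For the lower bound, we build a nonstandard structure that agrees with a game on any list of fewer than $N$ coalitions. This general plan goes back to Monk (1969).

### 6.1 Tilings

Identify the $N-1$ guesses with distinct actors, so that $E\subseteq\mathcal A$. A *tiling* is a set $P\subseteq E$ whose cells partition $\Omega$. Let $\mathcal P$ be the set of all tilings. Any set of guesses with pairwise disjoint cells extends to a tiling, by adding total assignments.

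Informally, each tiling $P$ is a hazard, and actor $\alpha\in P$ can avert it when guess $\alpha$ is correct.

**Definition 6.** Let $C$ be a coalition, $\gamma$ an assignment, and $S\subseteq\mathcal P$. The triple $(C,\gamma,S)$ is *admissible* if

1. $\langle\gamma\rangle\subseteq\bigcup_{\alpha\in P\cap C}\langle\alpha\rangle$ for every $P\in S$, and
2. $(\gamma,S)\ne(\varnothing,\mathcal P)$.

Item 2 withholds one ability: that of averting all hazards without any data.

Let $W^*=\Omega\times\mathcal P$ and $\mathit{val}_{(\beta,P)}=\beta$. Make all variables trustworthy in all states, and let $\sim_x$ be the universal relation for $x\in U$. Given a valuation $\pi$ on $W^*$, define $\Vdash^*$ as in Definition 2, except that

$$(\beta,P)\Vdash^*[C]^T_X\varphi\quad\text{iff}\quad(C,\ \beta|_{X\cap R},\ S_\varphi)\text{ is admissible}.$$

Here $S_\varphi=\{P'\mid(\beta',P')\nVdash^*\varphi\text{ for some }\beta'\}$. A formula is *$*$-valid* if it holds under $\Vdash^*$ in all states for all valuations.

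For a set $\mathcal C$ of coalitions, define a mechanism $M_{\mathcal C}$ on $W^*$ as follows. The actions are all triples $(D,\gamma,S)$. A complete profile $\delta$ *adopts* such a triple if the triple is admissible, $\varnothing\ne D\in\mathcal C$, and every member of $D$ chooses it. The transition from $(\beta,P)$ to $(\beta',P')$ under $\delta$ is allowed unless $\delta$ adopts some $(D,\gamma,S)$ with $\gamma\subseteq\beta$ and $P'\in S$.

A profile of $C$ *excludes $S$ on $\gamma$* if no complete profile extending it allows a transition from $\langle\gamma\rangle\times\mathcal P$ into $\Omega\times S$.

**Lemma 9.** *Let $|\mathcal C|<N$ and $C\in\mathcal C$. Under $M_{\mathcal C}$, coalition $C$ has a profile that excludes $S$ on $\gamma$ iff $(C,\gamma,S)$ is admissible.*

*Proof.* $(\Leftarrow)$ If $C\ne\varnothing$, let all its members choose $(C,\gamma,S)$. If $C=\varnothing$, then admissibility forces $S=\varnothing$, and there is nothing to exclude.

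$(\Rightarrow)$ Complete the profile by letting all other actors choose $(\varnothing,\varnothing,\varnothing)$. The coalitions of distinct adopted triples are then disjoint subsets of $C$.

Let $\beta\in\langle\gamma\rangle$ and $P\in S$. By exclusion, some adopted triple $(D,\gamma',S')$ has $\gamma'\subseteq\beta$ and $P\in S'$. Since that triple is admissible, $D$ contains the unique member of $P$ whose cell contains $\beta$. Thus:

> (†) If $P\in S$, $\alpha\in P$, and $\beta\in\langle\gamma\rangle\cap\langle\alpha\rangle$, then $\alpha$ belongs to the coalition of an adopted triple $(D,\gamma',S')$ with $\gamma'\subseteq\beta$ and $P\in S'$.

In particular, such an $\alpha$ belongs to $C$. This proves item 1 of Definition 6.

For item 2, suppose that $\gamma=\varnothing$ and $S=\mathcal P$. Every guess $\alpha$ lies in a tiling. By (†), it belongs to the coalition of an adopted triple. This triple is the action of $\alpha$, so it is unique. Denote it by $(D_\alpha,\gamma_\alpha,S_\alpha)$. It has two properties.

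(i) *We have $\gamma_\alpha\subseteq\alpha$, and $S_\alpha$ contains every tiling that contains $\alpha$.* The second part is immediate from (†). For the first part, (†) shows that every total extension of $\alpha$ extends $\gamma_\alpha$. As each bounded variable has at least two values, $\gamma_\alpha\subseteq\alpha$.

(ii) *If the cell of a guess $\alpha'$ is disjoint from $\langle\alpha\rangle$ and meets $\langle\gamma_\alpha\rangle$, then $\alpha'$ has the same triple as $\alpha$.* Indeed, take a tiling $P$ that contains both guesses. By (i), $P\in S_\alpha$. So the cells of $P\cap D_\alpha$ cover $\langle\gamma_\alpha\rangle$, which forces $\alpha'\in D_\alpha$.

We claim that $\gamma_\alpha=\alpha$. By (i), there are two other cases to rule out.

*Case I:* $\gamma_\alpha=\varnothing$. By (ii), whenever a guess has the triple of $\alpha$, so does every guess whose cell is disjoint from its cell. Some total assignment lies outside $\langle\alpha\rangle$, so it has this triple. Hence all total assignments have it, and then all guesses do. By (i), $S_\alpha=\mathcal P$. This contradicts the admissibility of the triple.

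*Case II:* $\varnothing\ne\gamma_\alpha\subsetneq\alpha$. Choose $y\in\operatorname{dom}\alpha\setminus\operatorname{dom}\gamma_\alpha$. Let $\alpha'$ be a guess with domain $\{y\}$ and $\alpha'(y)\ne\alpha(y)$. By (ii), $\alpha'$ has the same triple as $\alpha$. So $\gamma_\alpha\subseteq\alpha'$ by (i). This is impossible, because $\operatorname{dom}\gamma_\alpha$ is nonempty and does not contain $y$.

Thus the $N-1$ guesses have distinct triples. Their coalitions are pairwise disjoint nonempty subsets of $C$, and they all belong to $\mathcal C$. Since $N-1\ge2$, none of them equals $C$. Therefore $|\mathcal C|\ge N$, a contradiction. ∎

### 6.2 Final Steps

**Lemma 10.** *Every theorem of $L_{N-1}$ is $*$-valid.*

*Proof.* Both rules preserve $*$-validity. Consider an axiom $\tau(\chi)$, where $\tau$ is a substitution and $\chi$ is a valid formula of width less than $N$. Let $\mathcal C$ be the set of coalitions in $\chi$. Fix a valuation for $\Vdash^*$. Form the game on $W^*$ with mechanism $M_{\mathcal C}$ in which each $p$ holds exactly at the states $w$ with $w\Vdash^*\tau(p)$.

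We show by induction that $w\Vdash\theta$ iff $w\Vdash^*\tau(\theta)$ for each subformula $\theta$ of $\chi$. Only the strategy case needs an argument. The $\sim_X$-class of $(\beta,P)$ is $\langle\gamma\rangle\times\mathcal P$, where $\gamma=\beta|_{X\cap R}$. Whether a transition is allowed does not depend on the first component of its target. Hence, by the induction hypothesis, $(\beta,P)\Vdash[C]^T_X\theta$ iff some profile of $C$ excludes $S_{\tau(\theta)}$ on $\gamma$. By Lemma 9, this holds iff $(\beta,P)\Vdash^*[C]^T_X\tau(\theta)$.

Since $\chi$ is valid, $\tau(\chi)$ holds under $\Vdash^*$ in all states. ∎

*Proof of Theorem 3.* Each of axioms 1–11 is a substitution instance of a valid formula of width at most $3\le N$. The same is true of Exchange with width at most $N$. So $L_N$ proves all valid formulae, by Theorem 2.

Conversely, take distinct atomic propositions $p_\alpha$ and consider this instance of Exchange:

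$$\bigwedge_{\alpha\in E}[\{\alpha\}\mid\alpha]^\varnothing_\varnothing\,p_\alpha\;\to\;[E]^\varnothing_\varnothing\bigvee_{\beta\in\Omega}\ \bigwedge_{\alpha\in E,\ \alpha\subseteq\beta}p_\alpha. \tag{3}$$

Let $p_\alpha$ hold at $(\beta,P)$ iff $\alpha\notin P$. Each triple $(\{\alpha\},\alpha,\{P\mid\alpha\in P\})$ is admissible, so the premises hold under $\Vdash^*$.

For every tiling $P$ and every $\beta\in\Omega$, some $\alpha\in P$ satisfies $\alpha\subseteq\beta$. So the goal in the conclusion is false in all states. The conclusion would therefore require $(E,\varnothing,\mathcal P)$ to be admissible, which it is not. Hence (3) is valid but not $*$-valid. By Lemma 10, it is not a theorem of $L_{N-1}$. ∎

## 7 The Price of Data and of Trust

We return to the laws with which the paper began.

**Theorem 4.** *Let $a_1,\dots,a_n$ be distinct actors and $p$ an atomic proposition. Let $I=\{i\mid T_i\subseteq T\text{ and }X_i\setminus X\subseteq R\}$. The formula*

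$$\bigwedge_{i\le n}\mathsf K_\varnothing[a_i]^{T_i}_{X_i}p\;\to\;[a_1,\dots,a_n]^T_X\,p \tag{4}$$

*is valid iff there are assignments $\{\alpha_i\}_{i\in I}$, with $\operatorname{dom}\alpha_i=X_i\setminus X$, whose cells cover $\Omega$.*

*Proof.* $(\Leftarrow)$ By Monotonicity and Lemma 1(b), the premises imply $[a_i\mid\alpha_i]^T_Xp$ for each $i\in I$. Apply Lemma 2 to these indices, with $\varphi_i=\psi=p$. Since the cells cover $\Omega$, each $\chi_\beta$ is a tautology. So the remaining hypotheses of the lemma are theorems. Monotonicity and soundness complete the argument.

$(\Rightarrow)$ Suppose that there is no such cover. Let $\Delta$ be the set of functions $f:V\to\mathbb N$ with $f|_R\in\Omega$. The states are the triples $(f,Q,e)$ with $f\in\Delta$, $Q\subseteq V$, and $e\in\{0,1\}$. In such a state, $f$ gives the values of the variables, $Q$ is the trustworthy dataset, and $p$ holds iff $e=1$. Relation $\sim_x$ is equality of the values of $x$.

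Under $\delta$, state $(f,Q,e)$ moves to $(f,Q,1)$ if $T_i\subseteq Q$ and $\delta(a_i)=_{X_i}f$ for some $i\le n$. Otherwise, it moves to $(f,Q,0)$. The premises of (4) hold, because at $(f,Q,e)$ actor $a_i$ can choose $f$.

Take any state $(f,Q,e)$ and any profile $s$ of $\{a_1,\dots,a_n\}$. Some $\beta\in\Omega$ extends none of the assignments $s(a_i)|_{X_i\setminus X}$ with $i\in I$. Choose $g\in\Delta$ that agrees with $f$ on $X$, agrees with $\beta$ on $R\setminus X$, and differs from every $s(a_i)$ at each variable in $U\setminus X$. Then $(g,T,0)\sim_X(f,Q,e)$, and under $s$ the state $(g,T,0)$ moves to itself. So the conclusion of (4) fails. ∎

In these laws, an actor who needs extra trust or an extra unbounded variable contributes nothing, however large the coalition is. Bounded data has a finite price. For the following three consequences, let $X=\varnothing$ and $T_i=T$ for all $i$.

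1. If all actors need the same dataset $Y\subseteq R$, then (4) is valid iff $n\ge\prod_{x\in Y}r(x)$. Formula (1) is the smallest nontrivial case.

2. Let all variables be Boolean, and treat the variables and actors as part of the input. A cover is then a choice of signs that turns the sets $X_i$ into an unsatisfiable list of clauses. Szeider (2005) proved that it is $\Pi^p_2$-complete to decide whether a CNF formula is satisfiable under every change of the signs of its literal occurrences. So deciding the validity of (4) is $\Sigma^p_2$-complete.

3. Let the bounded variables be the residues of a clock modulo distinct primes. Suppose that actor $a_i$ needs the time modulo a square-free number $m_i$. By the Chinese remainder theorem, (4) is valid iff the integers can be covered by one residue class for each $m_i$. Hough (2015) proved that every finite covering system with distinct moduli has a modulus at most $10^{16}$. So (4) fails, for every $n$, if the numbers $m_i$ are distinct and all exceed $10^{16}$.

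## 8 Removing Value Atoms

Value atoms can be removed at the cost of one rule. A *naming* $q$ is a family of distinct atomic propositions $q_{x,j}$, one for each value atom. Let $\chi^q$ be the result of replacing each atom $x=j$ in $\chi$ with $q_{x,j}$. Define

$$\mathsf{Name}(q)=\bigwedge_{x\in R}\ \bigwedge_{j<r(x)}\neg\mathsf K_\varnothing\neg\mathsf K_{\{x\}}\Big(q_{x,j}\wedge\bigwedge_{k\ne j}\neg q_{x,k}\Big).$$

The *plain system* has the plain instances of the tautologies and of axioms 1–9. It also has $\mathsf{Name}(q)\to\chi^q$ for every naming $q$ and every instance $\chi$ of axioms 10–12. Its rules are Modus Ponens, Necessitation, and the following rule in the style of Gabbay (1981):

*Naming:* from $\mathsf{Name}(q)\to\varphi$ infer $\varphi$, if $\varphi$ is plain and contains no member of $q$.

**Theorem 5.** *The plain system proves exactly the valid plain formulae. If $R\ne\varnothing$ and $|\mathcal A|\ge N-1$, then some valid plain formula is not provable in $L_{N-1}$, even with the Naming rule added.*

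*Proof.* Suppose that $\mathsf{Name}(q)$ holds in a game. For each $x\in R$ it provides $r(x)$ distinct $\sim_x$-classes, which must be all the classes. So $\mathit{val}$ can be redefined to make $x=j$ equivalent to $q_{x,j}$, without affecting plain formulae. Hence

$$\text{if }\chi\text{ is valid, then so is }\mathsf{Name}(q)\to\chi^q. \tag{5}$$

To see that Naming is sound, suppose that $\varphi$ fails at a state of a game. For each $x\in R$, choose a surjection $h_x$ from $\{0,\dots,r(x)-1\}$ onto the values that $x$ takes in that game. Form a new game on the pairs $(w,\beta)\in W\times\Omega$ such that $h_x(\beta(x))=\mathit{val}_w(x)$ for all $x\in R$. Let $\mathit{val}_{(w,\beta)}=\beta$, and let $q_{x,j}$ hold iff $\beta(x)=j$. Inherit the other propositions, trustworthiness, the mechanism, and $\sim_x$ for $x\in U$ from the first components.

The projection is surjective and maps each $\sim_X$-class onto a $\sim_X$-class. By induction, it preserves the truth of plain formulae that contain no member of $q$. Also, $\mathsf{Name}(q)$ holds in the new game. So $\mathsf{Name}(q)\to\varphi$ is not valid. Together with (5), this proves soundness.

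Next, let $\varphi$ be plain and valid. By Theorem 2, it has a derivation in the system of Section 4. Choose a naming $q$ that does not occur in $\varphi$. By induction, the plain system proves $\mathsf{Name}(q)\to\chi^q$ for each line $\chi$. Axioms and Modus Ponens are immediate. The Necessitation step uses Lemma 1(b) and $\mathsf{Name}(q)\to\mathsf K_\varnothing\mathsf{Name}(q)$, which follows from Negative Introspection. Applying Naming to the last line gives $\varphi$.

Finally, interpreting each $q_{x,j}$ as $x=j$ makes $\mathsf{Name}(q)$ true on $W^*$. Thus Naming preserves $*$-validity. Let $\chi$ be formula (3), and let $q$ be a naming that does not occur in it. The plain formula $\mathsf{Name}(q)\to\chi^q$ is valid by (5). The same interpretation shows that it is not $*$-valid. ∎

## 9 Conclusion

When finitely many data variables have prescribed finite ranges, the Exchange axiom is the only strategic principle that has to be added to the logic of doxastic strategies. Given enough actors, the number of coalitions in this axiom is the least possible. We have not considered infinitely many bounded variables or the complexity of the full logic.

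# Technical Appendix

## A Soundness

Jiang and Naumov (2024, Theorem 1) prove axioms 1–9 and both rules sound for all their games. This covers our language, since value atoms can be regarded as atomic propositions. The Value axiom follows from item 5 of Definition 1. For Conditioning, note that if $w\sim_Xu$ and both states satisfy $\alpha$, then $w\sim_{X\cup\operatorname{dom}\alpha}u$. The next lemma completes the proof of Theorem 1.

**Lemma 11 (Exchange).** *Every instance of Exchange is valid.*

*Proof.* Suppose that $w$ satisfies the premises, and consider a guess $\alpha$. If some state $w_\alpha\sim_Xw$ satisfies $\alpha$, fix one, and let $s_\alpha$ witness $w_\alpha\Vdash[C_\alpha]^T_{X\cup\operatorname{dom}\alpha}\varphi_\alpha$. Otherwise, let $s_\alpha\in\Delta^{C_\alpha}$ be arbitrary. The coalitions are disjoint, so these profiles combine into a profile $s$ of their union.

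Let $w\sim_Xu$, $(u,\delta,v)\in M$, and $T\subseteq\mathcal T_u\cap\mathcal T_v$, where $\delta$ extends $s$. Put $\beta=\mathit{val}_u$. For each guess $\alpha\subseteq\beta$, state $u$ satisfies $\alpha$. So $w_\alpha$ exists and $w_\alpha\sim_{X\cup\operatorname{dom}\alpha}u$. By the choice of $s_\alpha$, we have $v\Vdash\varphi_\alpha$. Thus $v$ satisfies the disjunct for $\beta$. ∎

## B Proof of Lemma 2

Fix $\beta\in\Omega$, and let $\theta$ be the hypothesis $\mathsf B^T_X(\beta\to[\varnothing]^T_V\chi_\beta)$. Value, Monotonicity, and Lemma 1(b) give $\beta\vdash\mathsf B^T_{X\cup R}\beta$. Hence, by Monotonicity and Distributivity,

$$\theta,\beta\vdash\mathsf B^T_{X\cup R}[\varnothing]^T_V\chi_\beta.$$

Belief in Unavoidability yields $\theta\vdash\beta\to[\varnothing]^T_{X\cup R}\chi_\beta$. Applying Lemma 1(b) to $\mathsf K_X$ and then using Lemma 1(a), we obtain

$$\theta\vdash[\varnothing\mid\beta]^T_X\chi_\beta. \tag{6}$$

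For every assignment $\alpha$, including the empty one, let $C_\alpha$ be the union of the coalitions $D_i$ with $\alpha_i=\alpha$. Let $\eta_\alpha$ be the conjunction of the corresponding formulae $\varphi_i$, together with $\chi_\alpha$ if $\alpha$ is total. The coalitions $C_\alpha$ are pairwise disjoint.

By Lemma 1(b) and (c), we have $\vdash[\varnothing\mid\alpha]^T_X\top$ and, for disjoint $D$ and $D'$,

$$[D\mid\alpha]^T_X\varphi,\ [D'\mid\alpha]^T_X\varphi'\;\vdash\;[D\cup D'\mid\alpha]^T_X(\varphi\wedge\varphi').$$

Together with (6), this shows that the hypotheses of the lemma imply $[C_\alpha\mid\alpha]^T_X\eta_\alpha$ for every assignment $\alpha$. For the empty assignment, Truth gives $[C_\varnothing]^T_X\eta_\varnothing$. For the others, Exchange gives

$$\Big[\bigcup_{\alpha\in E}C_\alpha\Big]^T_X\ \bigvee_{\beta\in\Omega}\ \bigwedge_{\alpha\in E,\ \alpha\subseteq\beta}\eta_\alpha .$$

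The disjunct for $\beta$, together with $\eta_\varnothing$, implies $\chi_\beta$ and every $\varphi_i$ with $\alpha_i\subseteq\beta$. It therefore implies $\psi$. By Lemma 1(c), the hypotheses imply $[D_1\cup\dots\cup D_n]^T_X\psi$. ∎
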